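# Replacing a Planner by Its Own Samples: Spherical-Code Bounds for Linear Multi-Objective Planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision support system prepares a menu of plans before it knows how its user weighs the objectives. We ask how much the user loses by choosing from the menu instead of running the planner on their own weights. We assume $d$ linearly weighted objectives with non-negative, exactly evaluated values. The planner may be any randomised heuristic, and the prior over weights is arbitrary. First, we show that a menu of $N$ independently sampled plans loses a fraction $\epsilon$ or more with probability at most $A_d(\epsilon)/(N+1)$. Here $A_d(\epsilon)$ is the largest number of non-negative unit vectors with pairwise inner products at most $1-\epsilon$. In the worst case, no method that builds its menu from the outputs of $N$ planner calls does better by more than a factor of four. The expected relative loss is at most $2/(N+1)$ for $d=2$ and $4(N+1)^{-2/(d-1)}$ for $d\ge3$. Second, we allow each plan to be overwritten by any plan that is no worse at its own weight. This increases the worst-case expected loss by at most an absolute constant factor for $d\ge4$, and by a factor of order exactly $\log N$ for $d=2,3$.

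## 1 Introduction

A road authority that schedules maintenance has to trade cost against traffic delay, and often decides on that trade-off only after seeing concrete schedules. The plans must then be computed in advance. For problems modelled as *multi-objective Markov decision processes* (MOMDPs), Roijers et al. (2014) give two ways to do so with an approximate single-objective solver. *Approximate optimistic linear support* (AOLS) calls the solver at corner weights and relies on the solver's error bound for its guarantee. *Scalarised sample-based incremental improvement* (SSII) calls it at weights drawn from a prior and then refines the resulting plans. No guarantee is given for SSII.

The solver in their experiments, UCT\*, comes without an error bound, and for large problems the optimum cannot be computed for comparison. Another benchmark remains available, however: had the user known their weights, they would have run the same solver on them. We therefore ask: *how many sampled plans does it take to replace the planner that produced them?*

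It is not obvious that this number is bounded. A heuristic may return unrelated plans at nearby weights, its best runs may be rare, and the objectives may differ in scale by any amount. We show that for non-negative values the worst case is nevertheless a classical packing problem on the sphere. The key is to describe a solver run by the *share* of its scalarised value that comes from each objective. If two runs have similar shares, then one of the two plans can stand in for the other.

This gives three results, all for linear scalarisation and non-negative values.

1. For sampled menus, we bound the probability of a given relative loss by a spherical-code number, and the expected relative loss with explicit constants (Theorem 2).
2. We bound the loss of *every* menu that is at least as good as the solver at the sampled weights (Theorem 3). This covers SSII under any priority rule, provided that no refinement lowers a plan's value at its own weight.
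3. We prove matching worst-case lower bounds, up to factors that depend on neither $d$ nor $N$ (Theorems 4–6).

The exponent $2/(d-1)$ is familiar from the approximation of convex bodies. What is new, to our knowledge, is that the worst case is identified with spherical codes, and that the relative bounds have absolute constants while assuming nothing about the solver, the prior or the range of the values. Section 6 gives the comparison.

## 2 Background

We first describe the model and then define our measure of loss.

### 2.1 MOMDPs and Solvers

Each policy, or *plan*, of an MOMDP with $d\ge2$ objectives has a value vector $v$. A user with weight $w$ in the simplex values it at $w\cdot v$. A *menu* is a finite set $S$ of value vectors, and its scalarised value function is

$$V_S(w)=\max_{v\in S}w\cdot v .$$

We write $V^*(w)$ for the optimal value, which the *convex coverage set* attains. Unless stated otherwise, all value vectors lie in $\mathbb R^d_{\ge0}$. No upper bound on them is assumed.

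A *solver* receives a weight and returns a possibly random plan, using fresh randomness in each call. Like Roijers et al. (2014), we assume that the plan's value vector is then evaluated exactly. Drawing $w$ from the prior $pr$ and calling the solver produces a pair $(w,v)$, which we call a *run*. We denote its distribution by $P$. Our upper bounds hold for every $P$.

### 2.2 Shortfall

**Definition 1.** The *shortfall* of a menu $S$ on a run $(w,v)$ is

$$\delta_S(w,v)=\max\Big\{0,\;1-\frac{V_S(w)}{w\cdot v}\Big\},$$

with $\delta_S(w,v)=0$ if $w\cdot v=0$.

For an exact solver this is the usual relative error. For a heuristic, a menu earns no credit on runs where it beats the solver, so gains never offset losses.

### 2.3 Spherical Codes

For $0<\epsilon\le1$, let $A_d(\epsilon)$ be the largest size of a set of unit vectors in $\mathbb R^d_{\ge0}$ with pairwise inner products at most $1-\epsilon$. We call such a set an $\epsilon$-*code*. For example,

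$$A_d(1)=d,\qquad A_2(\epsilon)=1+\Big\lfloor\frac{\pi}{2\arccos(1-\epsilon)}\Big\rfloor .$$

Throughout, $p=(d-1)/2$, $|\cdot|$ is the Euclidean norm, and $\kappa_d$ is the volume of the unit ball in $\mathbb R^d$.

## 3 Sampled Menus

The *sampled menu* $S_N=\{v_1,\dots,v_N\}$ consists of the plans from $N$ independent runs $(w_i,v_i)$. It is the menu that SSII holds after its initial phase.

To analyse it, we assign to each run with $w\cdot v>0$ its *root-share vector*

$$u_k=\sqrt{\frac{w_kv_k}{w\cdot v}},\qquad k=1,\dots,d .$$

This is a non-negative unit vector. It is unchanged if an objective is measured in different units and its weight is converted accordingly.

**Lemma 1.** *Any two runs with root-share vectors $u$ and $u'$ satisfy*

$$\frac{w\cdot v'}{w\cdot v}\cdot\frac{w'\cdot v}{w'\cdot v'}\;\ge\;(u\cdot u')^2 .$$

*Proof.* By the Cauchy–Schwarz inequality,

$$\sum_k\sqrt{w_kv_k}\sqrt{w'_kv'_k}=\sum_k\sqrt{w_kv'_k}\sqrt{w'_kv_k}\le\sqrt{(w\cdot v')(w'\cdot v)} .$$

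Square both sides and divide by $(w\cdot v)(w'\cdot v')$. □

The lemma uses no optimality of either plan. It also does not say which of the two plans can replace the other, and the argument below does not need to know.

### 3.1 Guarantees

We begin by counting the runs in a collection that the remaining plans cannot serve.

**Theorem 1.** *Take any $m\ge2$ runs, and let $\delta_i$ be the shortfall of the menu $\{v_j:j\ne i\}$ on run $i$.*

*(a) At most $A_d(\epsilon)$ indices have $\delta_i\ge\epsilon$. For every $d$ and $\epsilon$, some collection of runs of an exact solver attains this number.*

*(b) If $d=2$, then $\sum_i\delta_i\le2$. If $d\ge3$, then $\sum_i\delta_i^{\,p}\le4^p$.*

*Proof.* Only indices with $\delta_i>0$ matter, and these have root-share vectors. For two such indices, $w_i\cdot v_j\le(1-\delta_i)\,w_i\cdot v_i$, and likewise with $i$ and $j$ exchanged. Lemma 1 gives

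$$0\le u_i\cdot u_j\le\sqrt{(1-\delta_i)(1-\delta_j)} . \tag{1}$$

Hence the vectors $u_i$ with $\delta_i\ge\epsilon$ are distinct and form an $\epsilon$-code. Conversely, take a largest $\epsilon$-code $\{c_i\}$ as the set of plans, and let $v_i=c_i$ and $w_i\propto c_i$. Each $v_i$ is optimal for $w_i$, and each $\delta_i$ is at least $\epsilon$. This proves (a).

For (b), write $\delta_i=2\sin^2\varphi_i$ with $0<\varphi_i\le\pi/4$. Then

$$(1-\delta_i)(1-\delta_j)=\cos2\varphi_i\cos2\varphi_j=\cos^2(\varphi_i+\varphi_j)-\sin^2(\varphi_i-\varphi_j).$$

By (1), the angle between $u_i$ and $u_j$ is at least $\varphi_i+\varphi_j$. The angle between $u_i$ and $-u_j$ is at least $\pi/2\ge\varphi_i+\varphi_j$. The open caps of angular radius $\varphi_i$ around the points $\pm u_i$ are therefore disjoint. If $\sigma_i$ is the fraction of the sphere covered by the two caps of index $i$, then $\sum_i\sigma_i\le1$.

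For $d=2$ we have $\sigma_i=2\varphi_i/\pi$. Since $2\sin^2\varphi$ is convex on $[0,\pi/4]$, we get $\delta_i\le4\varphi_i/\pi=2\sigma_i$.

For $d\ge3$, projecting each cap onto the hyperplane orthogonal to $u_i$ shows that

$$\sigma_i\ge b_d\sin^{d-1}\varphi_i,\qquad b_d=\frac{2\kappa_{d-1}}{d\,\kappa_d}.$$

Here $b_3=1/2$, $b_4=4/(3\pi)>2^{-3/2}$, and $b_{d+2}=b_d\,d/(d+1)\ge b_d/2$. Thus $b_d\ge2^{-p}$, and so $\sigma_i\ge(\delta_i/4)^p$. Summing over $i$ proves (b) in both cases. □

In particular, $A_d(\epsilon)\le(4/\epsilon)^p$ for $d\ge3$. To state the consequence for sampled menus, define

$$r_2(n)=2/n,\qquad r_d(n)=4\,n^{-2/(d-1)}\quad(d\ge3).$$

**Theorem 2.** *For every run distribution $P$ with non-negative values and every $N\ge1$, the shortfall $\delta$ of $S_N$ on a fresh run satisfies*

$$\Pr(\delta\ge\epsilon)\le\frac{A_d(\epsilon)}{N+1},\qquad \mathbb E\,\delta\le r_d(N+1).$$

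*If the fresh run is instead drawn from a distribution $Q$ with $dQ/dP\le L$, then $\mathbb E\,\delta\le r_d\big((N+1)/L\big)$.*

Probabilities and expectations are taken over both the menu and the fresh run.

*Proof.* Apply Theorem 1 to the $N$ sampled runs together with the fresh one. These $N+1$ runs are exchangeable, so every $\delta_i$ has the same distribution as $\delta$. Taking expectations gives the tail bound. It also gives $\mathbb E\,\delta\le2/(N+1)$ for $d=2$ and $\mathbb E\,\delta^p\le4^p/(N+1)$ for $d\ge3$.

Drawing the fresh run from $Q$ multiplies these last two expectations by at most $L$. For $d\ge3$ we have $p\ge1$, and $\mathbb E\,\delta\le(\mathbb E\,\delta^p)^{1/p}$ completes the proof. □

With three objectives, for instance, 399 runs bring the expected shortfall to at most 1%, whatever the MOMDP, solver and prior. With two objectives, the probability of losing 1% or more is at most $12/(N+1)$.

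### 3.2 Solvers That Rarely Succeed

Roijers et al. (2014) measure a menu by its expected error $\varepsilon_{exp}(S)=\int(V^*-V_S)\,d\,pr$. Theorem 2 bounds this quantity even for a solver that usually fails. Because the metric is additive, we can also allow costs, provided that the values are bounded.

**Corollary 1.** *Suppose that all value vectors, of any sign, lie in an axis-parallel cube of side $R$. Suppose also that at every weight $w$ the solver comes within $\alpha(w)$ of $V^*(w)$ with probability at least $q>0$. Then*

$$\mathbb E\,\varepsilon_{exp}(S_N)\le\int\alpha\,d\,pr+R\,r_d\big(q(N+1)\big).$$

*Proof.* Translate the cube to $[0,R]^d$, which leaves differences of scalarised values unchanged. Let $Q$ draw $w$ from the prior and then draw the solver's output conditioned on being within $\alpha(w)$ of optimal. Then $dQ/dP\le1/q$. For $Q$-almost every run,

$$V^*(w)-V_{S_N}(w)\le\alpha(w)+R\,\delta_{S_N}(w,v).$$

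Take expectations and apply Theorem 2. □

The same menu satisfies this bound for all valid pairs $(\alpha,q)$. It thus competes with the solver's best runs without restarting the solver and without knowing which runs succeeded.

### 3.3 Many Objectives

The worst-case rate is slow when $d$ is large. It improves when the shares are clustered, even if the weights and plans are not.

**Proposition 1.** *For any fixed points $c_1,\dots,c_k\in\mathbb R^d$, the shortfall of $S_N$ on a fresh run from $P$ satisfies*

$$\mathbb E\,\delta\le\frac{k}{N+1}+\mathbb E\min_j|u-c_j|^2 ,$$

*where runs with $w\cdot v=0$ contribute zero to the last term.*

*Proof.* Among $N+1$ runs, group those with $\delta_i>0$ by their nearest centre. By (1) and the AM–GM inequality, $|u_i-u_j|^2\ge\delta_i+\delta_j$. A group of size $m\ge1$ with centre $c$ therefore satisfies

$$(m-1)\sum_i\delta_i\le\sum_{i<j}|u_i-u_j|^2\le m\sum_i|u_i-c|^2 .$$

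Since each $\delta_i\le1$, this gives $\sum_i\delta_i\le1+\sum_i|u_i-c|^2$. Sum over the groups and use exchangeability. □

## 4 Incremental Improvement

After its initial phase, SSII repeatedly selects a sampled weight, resumes the solver there, and overwrites the stored plan. If all earlier plans are kept as well, Theorem 2 continues to apply. Overwriting is harder to analyse for two reasons. A plan that improves at its own weight may become worse elsewhere, and the final plans depend on each other through the selection rule. We deal with both by bounding all possible outcomes at once.

**Definition 2.** A menu $S\subset\mathbb R^d_{\ge0}$ *matches* the runs $(w_i,v_i)_{i\le N}$ if $V_S(w_i)\ge w_i\cdot v_i$ for every $i$.

The output of SSII matches its initial runs as long as no replacement lowers the value at the plan's own weight. With exact evaluation, this takes one comparison to enforce. The definition also permits sharing information between refinements and pruning plans afterwards.

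**Theorem 3.** *There is an absolute constant $C$ such that the following holds for $N\ge2$ independent runs from any $P$ with non-negative values.*

*(a) For $\epsilon,\beta\in(0,1)$, with probability at least $1-\beta$, every matching menu $S$ satisfies*

$$P(\delta_S>\epsilon)\le\frac{(C/\epsilon)^p+C\,(d\ln N+\ln(1/\beta))}{N}.$$

*(b) With the supremum taken over all matching menus,*

$$\mathbb E\sup_S\int\delta_S\,dP\le\begin{cases}C\,(\ln N)/N,&d=2,3,\\[2pt] C\,N^{-2/(d-1)},&d\ge4.\end{cases}$$

The proof approximates every $V_S$ by a maximum of monomials whose exponents come from a fixed set of share vectors. It then counts these approximations up to a change of units. Below, $C_0,C_1,C_2$ are absolute constants.

### 4.1 Approximating Value Functions

For $s,t$ in the simplex, let $\mathrm{KL}(t\|s)=\sum_kt_k\ln(t_k/s_k)$. For $x\ge0$, let $x^t=\prod_kx_k^{t_k}$, with $0^0=1$.

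**Lemma 2.** *For each $\eta>0$ there is a subset $T_\eta$ of the simplex, of size at most $K(\eta)=(C_0/\min\{\eta,1\})^p$, such that every $s$ in the simplex has some $t\in T_\eta$ with $\mathrm{KL}(t\|s)\le\eta$.*

*Proof.* We may assume $\eta\le1$. Put $r=\sqrt{\eta/8}<1/2$. Round each coordinate $u_k=\sqrt{s_k}$ down to a multiple $a_k$ of $r/\sqrt d$, so that $|u-a|\le r$. Set $\mu=|a|^2\ge(1-r)^2$ and $t_k=a_k^2/\mu$.

For $0\le z\le1$,

$$2z^2\ln z-z^2+1\le2(1-z)^2 .$$

Indeed, the right side minus the left vanishes at $z=1$ and has derivative $-4(1-z+z\ln z)\le0$. Apply this with $z=a_k/u_k$ whenever $u_k>0$, multiply by $u_k^2$, and sum:

$$\mu\,\mathrm{KL}(t\|s)+(\mu\ln\mu-\mu+1)\le2|u-a|^2 .$$

The bracket is non-negative, so $\mathrm{KL}(t\|s)\le2r^2/(1-r)^2\le\eta$.

It remains to count the points $a$. Each is the lower corner of a grid cube of diameter $r$ that meets the unit sphere. These cubes have disjoint interiors and lie in the shell $1-r\le|x|\le1+r$. Comparing volumes bounds their number by

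$$2d\,(3/2)^{d-1}\,\kappa_d\,d^{d/2}\,r^{-(d-1)}.$$

Since $\kappa_dd^{d/2}\le(2\pi e)^{d/2}$ and $d\le4p$, this is at most $(C_0/\eta)^p$. □

Call a menu *positive* if all its coordinates are strictly positive. For such a menu, regard $h=V_S$ as a homogeneous function on $\mathbb R^d_{\ge0}$, and define

$$m_h(t)=\max_{y\ge0,\;y\ne0}\frac{y^t}{h(y)},\qquad g_{h,\eta}(x)=\max_{t\in T_\eta}\frac{x^t}{m_h(t)} .$$

**Lemma 3.** $e^{-\eta}h\le g_{h,\eta}\le h$.

*Proof.* The upper bound follows from the definition of $m_h$. For the lower bound, let $x\ne0$, choose $v\in S$ with $h(x)=x\cdot v$, and put $s_k=x_kv_k/h(x)$. Choose $t\in T_\eta$ with $\mathrm{KL}(t\|s)\le\eta$. All products below run over the support of $t$, which lies within that of $s$.

For every $y\ge0$, the weighted AM–GM inequality gives

$$y^t=\prod_k\Big(\frac{y_kv_k}{t_k}\Big)^{t_k}\prod_k\Big(\frac{t_k}{v_k}\Big)^{t_k}\le h(y)\prod_k\Big(\frac{t_k}{v_k}\Big)^{t_k}.$$

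Thus $m_h(t)\le\prod_k(t_k/v_k)^{t_k}$. Since $x^t=h(x)\prod_k(s_k/v_k)^{t_k}$, we obtain $x^t/m_h(t)\ge h(x)\,e^{-\mathrm{KL}(t\|s)}$. □

Let $\mathcal H$ consist of the value functions of positive menus that are normalised by $h(e_k)=1$ for all $k$. Give it the distance $\sup_{x\ne0}|\ln h(x)-\ln h'(x)|$.

**Lemma 4.** *For $0<\eta\le1$, $\mathcal H$ can be partitioned into at most $\exp((C_1/\eta)^p)$ classes of diameter at most $2\eta$.*

*Proof.* Every $h\in\mathcal H$ satisfies $\max_kx_k\le h(x)\le\sum_kx_k$, so $\mathcal H$ has diameter at most $\ln d$.

Consider a class of diameter at most $4\tau$. For each $t\in T_\tau$, the numbers $\ln m_h(t)$ lie in an interval of length $4\tau$. Cutting each such interval into four equal parts splits the class into at most $4^{K(\tau)}$ subclasses. Within a subclass, the functions $\ln g_{h,\tau}$ differ by at most $\tau$. By Lemma 3, $\ln h-\ln g_{h,\tau}$ takes values in $[0,\tau]$, so each subclass has diameter at most $2\tau$.

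Apply this step with $\tau=2^J\eta,\dots,2\eta,\eta$, where $J\ge0$ is the least integer with $4\cdot2^J\eta\ge\ln d$. Over the levels with $\tau\le1$, the values $K(\tau)$ form a geometric series with sum at most $4K(\eta)$. There are at most $d$ other levels, each with $K(\tau)\le K(\eta)$. The number of classes is therefore at most $4^{(d+4)K(\eta)}$, which has the stated form. □

### 4.2 Proof of Theorem 3

We use the standard double-sampling bound (Blumer et al. 1989). Suppose that a countable family of events cuts out at most $\Pi$ subsets of any $2N$ points, and that $\gamma\ge8/N$. Then the probability that some event in the family has measure above $\gamma$ but contains none of $N$ independent samples is at most $2\Pi\,2^{-\gamma N/2}$.

It suffices to consider positive menus with rational coordinates. Every matching menu is a coordinatewise decreasing limit of such menus. These also match the sample, and their shortfalls increase to that of the limit. This reduction also makes the suprema measurable.

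*Reduction to a small family of events.* Map each run with $w\cdot v>0$ to $x=w/(w\cdot v)$. Runs of value zero belong to none of the events below. A matching menu has $V_S(x_i)\ge1$ at each sampled point, and $\delta_S>\epsilon$ means $V_S(x)<1-\epsilon$.

Set $\eta=\epsilon/5$. From each class of Lemma 4, choose a representative $h'$ and take its approximation $g=g_{h',\eta}$. Given $S$, let $D$ be the diagonal matrix with entries $V_S(e_k)$. Then $V_S(x)=h(Dx)$ for $h=V_{D^{-1}S}\in\mathcal H$. The function $g$ chosen for the class of $h$ satisfies

$$e^{-3\eta}V_S(x)\le g(Dx)\le e^{2\eta}V_S(x).$$

If $S$ matches the sample, the event

$$E_{g,D}=\{x:g(Dx)<e^{-3\eta}\}$$

therefore contains no sampled point. Since $1-\epsilon\le e^{-5\eta}$, it contains every run with $\delta_S>\epsilon$.

*Counting.* Fix $g$ and $2N$ points. Which points lie in $E_{g,D}$ is determined by at most $2NK(\eta)$ inequalities of the form $(Dx)^t<\text{const}$. Each is either always true, when $x^t=0$, or affine in $(\ln D_{11},\dots,\ln D_{dd})$. A list of $n$ affine inequalities in $d$ variables has at most $(n+1)^d$ truth patterns. Hence

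$$\ln\Pi\le(C_1/\eta)^p+d\ln\big(2NK(\eta)+1\big)\le(C_2/\epsilon)^p+d\ln N .$$

Taking $\gamma=(8+2\log_2(2\Pi/\beta))/N$ proves (a).

*Integration.* Let $Z_\epsilon=\sup_SP(\delta_S>\epsilon)$. Integrating the tail bound in (a), and enlarging $C$, gives $\mathbb EZ_\epsilon\le((C/\epsilon)^p+Cd\ln N)/N$. Since also $Z_\epsilon\le1$,

$$\mathbb E\sup_S\int\delta_S\,dP\le\int_0^1\mathbb EZ_\epsilon\,d\epsilon\le\int_0^1\min\Big\{1,\frac{(C/\epsilon)^p}{N}\Big\}\,d\epsilon+\frac{Cd\ln N}{N}.$$

For $d=2,3$, this is $O((\ln N)/N)$.

For $d\ge4$, we have $p\ge3/2$, so the last integral is at most $\frac{p}{p-1}CN^{-1/p}\le3CN^{-1/p}$. If $N\le2^p$, then $N^{-1/p}\ge1/2$ and (b) is trivial. Otherwise $d\le3\log_2N$, and the remaining term is $O((\ln N)^2/N)=O(N^{-2/3})=O(N^{-1/p})$, with absolute constants. This proves (b). □

## 5 Hard Instances

We now test the bounds against explicit instances. Each is a one-step MOMDP whose actions are the listed value vectors.

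### 5.1 Choosing Weights Adaptively

A *black-box method* makes at most $N$ solver calls and returns some of the plans that those calls produced. It may know the prior and choose its weights adaptively, as AOLS does.

**Theorem 4.** *For all $d\ge2$, $N\ge1$ and $0<\epsilon\le1$, there are an MOMDP, a prior and a randomised solver for which the menu of every black-box method satisfies*

$$\Pr(\delta\ge\epsilon)\ge\frac14\min\Big\{2,\frac{A_d(\epsilon)}{N}\Big\}.$$

Together with Theorem 2, this determines the best worst-case probability within a factor of four for all $d$, $N$ and $\epsilon$.

*Proof.* Let $M=\min\{A_d(\epsilon),2N\}$ and $q=M/(2N)$. The plans are an $\epsilon$-code $c_1,\dots,c_M$ and the zero vector. The prior is uniform on the weights $w_i\propto c_i$. At any weight, the solver returns an optimal plan with probability $q$ and the zero vector otherwise.

The expected number of successful calls is at most $qN=M/2$. On average, at least $M/2$ code vectors are therefore missing from the menu. For each missing $c_i$, the fresh run equals $(w_i,c_i)$ with probability $q/M$, and the shortfall is then at least $\epsilon$. Thus $\Pr(\delta\ge\epsilon)\ge q/2=M/(4N)$. □

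For the sampled menu, the code number appears even with an exact solver. Take $M=\min\{A_d(\epsilon),N+1\}$, give $M-1$ of the code weights probability $1/(N+1)$ each, and put the remaining mass on the last. Each of the first $M-1$ weights is unsampled with probability at least $1/e$, so $\Pr(\delta\ge\epsilon)\ge(M-1)/(e(N+1))$.

### 5.2 Expected Shortfall

For $d=2$, Theorem 4 with $\epsilon=1$ gives $\mathbb E\,\delta\ge1/(2N)$ for every black-box method. For $d\ge3$, the size of the menu alone forces the rate of Theorem 2, by a classical covering argument.

**Theorem 5.** *For $d\ge3$, there are an MOMDP with a compact action set, a prior and an exact solver for which every menu of at most $N$ plans has expected shortfall at least $\frac1{16}N^{-2/(d-1)}$.*

*Proof.* The plans are all non-negative unit vectors. Draw $u$ uniformly from this set and let $w\propto u$. The optimal plan is $u$, so $\delta_S=1-\max_{v\in S}u\cdot v$.

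The convex hull of a cap of angular radius $\theta\le\pi/2$ lies in the half-ball of radius $\sin\theta$ with the same base. By monotonicity of surface area for convex bodies, the cap covers at most a fraction $\frac12\sin^{d-1}\theta$ of the sphere. The non-negative orthant covers a fraction $2^{-d}$. With $\cos\theta=1-\epsilon$, we obtain

$$\Pr(\delta_S\le\epsilon)\le N(2\sin\theta)^{d-1}\le N(8\epsilon)^p .$$

Integrating the complementary probability up to $\epsilon_0=N^{-1/p}/8$ gives $\mathbb E\,\delta_S\ge\epsilon_0\,p/(p+1)\ge\epsilon_0/2$. □

### 5.3 The Price of Overwriting

The logarithm in Theorem 3(b), which is absent from Theorem 2, cannot be removed.

**Theorem 6.** *For $d=2,3$, there are instances, one for each $N$, on which*

$$\mathbb E\sup_S\int\delta_S\,dP\ge\Big(\frac14-o(1)\Big)\frac{\ln N}{N}.$$

*This holds even when the supremum is restricted to menus obtained by replacing each sampled plan with a feasible plan of equal value at its own weight.*

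*Proof.* We treat $d=2$. For $d=3$, add an objective with zero weight and zero value.

Let $M=\lceil2N/\ln N\rceil$. The prior is uniform on the weights $w_j\propto x_j=(2^j,2^{-j})$, for $j=1,\dots,M$. The plans are

$$a_j=(0,2^j),\qquad b_j=(2^{-j},0),\qquad v_j=\tfrac12(a_j+b_j).$$

At $w_j$ the solver returns $v_j$. All three plans of index $j$ have inner product $1$ with $x_j$.

The expected number of unsampled indices is $M(1-1/M)^N$, which tends to infinity. The events that distinct indices are unsampled are negatively correlated. By Chebyshev's inequality, some index $i$ is therefore unsampled with probability $1-o(1)$.

Replace each sampled $v_j$ by $a_j$ if $j<i$, and by $b_j$ if $j>i$. The new plan has inner product $2^{-|i-j|}\le1/2$ with $x_i$. The resulting menu has shortfall at least $1/2$ on the run $(w_i,v_i)$, which has probability $1/M$. □

The same example shows why our relative bounds are stated for rewards. If the vectors $v_j$ are costs to be minimised, then $x_i\cdot v_j\ge5/4$ for all $j\ne i$. When $M$ is much larger than $N$, nearly every user pays at least 25% more with the sampled menu than with the solver. Additive bounds such as Corollary 1 remain valid for bounded costs.

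## 6 Related Work

**Sampled weights.** The setting, SSII and the metric $\varepsilon_{exp}$ are due to Roijers et al. (2014). The closest analysis under a general prior is that of Paria, Kandasamy, and Póczos (2019) for Bayesian optimisation. They treat general Lipschitz scalarisations and pass from sampled to unseen weights through the Wasserstein distance between the prior and the sample. For a uniform prior and $d\ge4$, that distance has order $N^{-1/(d-1)}$. For linear scalarisation, Corollary 1 doubles this exponent. The transfer bound of Barreto et al. (2017) is likewise of first order in the distance to the nearest solved weight. Zhou, Kozdoba, and Mannor (2025) select representative bandit actions by solving sampled instances, with an analysis based on Gaussian processes. For exact support points of a smooth convex body, the asymptotic rate $N^{-2/(d-1)}$ is known from random polytope theory (Reitzner 2002). Theorem 2 requires neither exactness nor smoothness, and it bounds relative error for every $N$.

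**Chosen weights.** The exponent $(d-1)/2$ goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Naszódi, Nazarov, and Ryabogin (2020) obtain relative approximations with $e^{O(d)}\epsilon^{-(d-1)/2}$ vertices. Related bounds exist for regret-minimising subsets of a database (Nanongkai et al. 2010; Xie et al. 2018) and for sandwiching algorithms (Lammel and Küfer 2023). Compton et al. (2026) give range-free bounds on approximate Pareto sets of convex sets. Nemesch et al. (2026) and Kim et al. (2026) build menus adaptively from optimisation oracles. These results protect every weight, which ours do not, but they require the feasible set or an oracle with a quality guarantee.

**Techniques.** The exchangeability step in Theorem 2 follows Efron (1965), and the square-root embedding of probability vectors is due to Bhattacharyya (1943). The quantity $-\ln m_h(t)$ is the entropy of a convex corner (Csiszár et al. 1990). Lemma 4 is a multiplicative counterpart of the entropy bound of Bronshtein (1976). His bound and a union bound would already give an additive version of Theorem 3 for bounded values, with constants that depend on $d$. Working with shares removes both restrictions and yields the exact identity in Theorem 1(a).

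## 7 Conclusions and Future Work

Even a planner with no performance guarantee can be replaced, with a guarantee, by a sample of its own outputs. For linear scalarisation and non-negative values, the worst-case probability of a given relative loss is determined within a factor of four by the size of a spherical code. Choosing the weights adaptively cannot gain more than that factor in the worst case. Overwriting plans with ones that are no worse at their own weights preserves the worst-case expected rate for four or more objectives. For two or three objectives it can cost a logarithmic factor, which is avoided by keeping the initial plans.

Several questions remain. We have not determined the best constant in $r_d$ for $d\ge3$, which lies between $1/16$ and $4$. Our lower bounds are worst-case statements, and adaptive methods may do much better on particular instances. Finally, Theorem 3 shows that any priority rule for SSII is safe under the matching condition, but it does not say which rule makes the best use of the available time.

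## References

Barreto, A.; Dabney, W.; Munos, R.; Hunt, J. J.; Schaul, T.; van Hasselt, H.; and Silver, D. 2017. Successor Features for Transfer in Reinforcement Learning. In *Advances in Neural Information Processing Systems*.

Bhattacharyya, A. 1943. On a Measure of Divergence between Two Statistical Populations Defined by Their Probability Distributions. *Bulletin of the Calcutta Mathematical Society* 35.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1989. Learnability and the Vapnik–Chervonenkis Dimension. *Journal of the ACM* 36(4).

Bronshtein, E. M. 1976. ε-Entropy of Convex Sets and Functions. *Siberian Mathematical Journal* 17.

Bronshtein, E. M., and Ivanov, L. D. 1975. The Approximation of Convex Sets by Polyhedra. *Siberian Mathematical Journal* 16.

Compton, S.; Lugosi, G.; Mourtada, J.; Qian, J.; and Zhivotovskiy, N. 2026. Ratio Covers of Convex Sets and Optimal Mixture Density Estimation. arXiv:2602.16142.

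Csiszár, I.; Körner, J.; Lovász, L.; Marton, K.; and Simonyi, G. 1990. Entropy Splitting for Antiblocking Corners and Perfect Graphs. *Combinatorica* 10.

Dudley, R. M. 1974. Metric Entropy of Some Classes of Sets with Differentiable Boundaries. *Journal of Approximation Theory* 10.

Efron, B. 1965. The Convex Hull of a Random Set of Points. *Biometrika* 52.

Kim, C. W.; Moondra, J.; Nahavandi, R.; Perrault, A.; Tambe, M.; and Gupta, S. 2026. Many Preferences, Few Policies: Compact Portfolios for Multi-Objective LLM Alignment. arXiv:2604.04144.

Lammel, I., and Küfer, K.-H. 2023. The Convergence Rate of the Sandwiching Algorithm for Convex Bounded Multiobjective Optimization. Preprint, Optimization Online.

Nanongkai, D.; Das Sarma, A.; Lall, A.; Lipton, R. J.; and Xu, J. 2010. Regret-Minimizing Representative Databases. *Proc. of the VLDB Endowment* 3.

Naszódi, M.; Nazarov, F.; and Ryabogin, D. 2020. Fine Approximation of Convex Bodies by Polytopes. *American Journal of Mathematics* 142.

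Nemesch, L.; Ruzika, S.; Thielen, C.; and Wittmann, A. 2026. An Adaptive Algorithm for the Approximation of General Linear-Parametric Optimization Problems. arXiv:2606.17552.

Paria, B.; Kandasamy, K.; and Póczos, B. 2019. A Flexible Framework for Multi-Objective Bayesian Optimization Using Random Scalarizations. In *Proc. of the Conference on Uncertainty in Artificial Intelligence*.

Reitzner, M. 2002. Random Points on the Boundary of Smooth Convex Bodies. *Transactions of the American Mathematical Society* 354.

Roijers, D. M.; Scharpff, J.; Spaan, M. T. J.; Oliehoek, F. A.; de Weerdt, M.; and Whiteson, S. 2014. Bounded Approximations for Linear Multi-Objective Planning under Uncertainty. In *Proc. of the International Conference on Automated Planning and Scheduling*.

Xie, M.; Wong, R. C.-W.; Li, J.; Long, C.; and Lall, A. 2018. Efficient k-Regret Query Algorithm with Restriction-free Bound for any Dimensionality. In *Proc. of SIGMOD*.

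Zhou, Q.; Kozdoba, M.; and Mannor, S. 2025. Representative Action Selection for Large Action Space Bandit Families. arXiv preprint.
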